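# The Incremental Information Bottleneck with Many Weak Views: A Staircase Law for the Performance-Complexity Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental encoder reads $V$ views one at a time and remembers one of $W$ states. We determine its optimal information bottleneck (IB) objective as $V\to\infty$, for conditionally independent views of strength $V^{-1/2}$ that cycle through finitely many sub-Gaussian exponential families of fixed dimension. The trade-off is a staircase. Throughout the range $V^{d/2}\ll W\ll V^{(d+1)/2}$, with $d$ an integer, the optimum tends to that of an observer who can watch at most $d$ adaptively chosen directions of a Brownian signal at a time. If the views are scalar and arrive in runs of $\ell=o(V)$ views of the same type, the steps move to $\sqrt{\ell}\,(V/\ell)^{d/2}$ and keep their heights. For a non-degenerate target and a small compression weight, every step up to the full dimension is strict. For a Gaussian target we compute all the heights, and the exponent of the number of states needed to match the joint-view optimum.

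## I. Introduction

Huang, El Gamal and El Gamal [1] single out two issues in extending the IB method [2] to multi-view data. The first is the *performance-complexity trade-off*: a joint-view encoder is optimal, but its table grows exponentially with the number $V$ of views. The second is *representation overlap*, the extent to which different views describe the same features of the target. They propose two restricted architectures, one of which updates the representation view by view, and compare them with the joint-view optimum on two-view examples. How much performance a given amount of complexity can buy is left undetermined.

We answer this question for view-by-view encoders when there are many weak views, whose total information stays bounded. The encoder overwrites a state with at most $W$ values, and only its final state is charged in the IB objective. Its tables have $O(V|\mathcal X|W^2)$ entries, so polynomial complexity means $W=V^{O(1)}$.

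The rate regions known for separately encoded views [3], [4] do not address this constraint. The approximate cardinality bound of Hirche and Winter [6] concerns the final representation, not the intermediate states. For $K$ labels, applying the quantization bound of Kartowsky and Tal [5] once per view shows that $O((V/\varepsilon)^{(K-1)/2})$ states retain all but $\varepsilon$ of the relevance.

The closest lower bounds come from inference with limited memory [7]. Work on the coin problem [8], [9] shows that $V^{\Omega(1)}$ states are needed to detect a bias of order $V^{-1/2}$. For streaming mean estimation, Wu, Wang and Deng [10, Lemma B.3] bound the trace of the Fisher information per sample. Their bound is $4\alpha+o(1)$ when $W=V^\alpha$ and the dimension is fixed. These results locate $\log W$ up to a constant factor.

We find the limiting optimum at every growth rate of $W$ away from finitely many thresholds. Each factor $\sqrt V$ in the number of states buys one direction of observation, and a smaller power of $V$ that crosses no threshold buys nothing. For example, $V^{0.99}$ states are asymptotically no better than $V^{0.51}$. Overlap determines the number of steps, and the order of the views determines their location.

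The main tool is an inequality showing that an approximate martingale with few values must move in few directions. It is a discrete relative of Krylov's estimate for diffusions [11]. We prove it with the maximal covariance functional, which was used to study martingale variation in [12], [13].

## II. Multi-View Information Bottleneck with Bounded State

### A. Weak Views

The target $Y$ takes values in $\mathbb R^m$ and satisfies $\mathbb E|Y|^2<\infty$. Finite label sets are included by assigning a vector to each label. Logarithms are natural.

There are $r$ types of view. Type $j$ has a reference law $\pi_j$ and a centered statistic $\xi_j(x)\in\mathbb R^m$. We assume that its log-moment generating function $\psi_j$ is finite and has a bounded Hessian. Given $Y=y$, the views $X=(X^{(1)},\dots,X^{(V)})$ are independent, and a view of type $j$ has $\pi_j$-density

$$p(x|y)=\exp\big\{\langle y,\xi_j(x)\rangle/\sqrt V-\psi_j(y/\sqrt V)\big\}.\tag{1}$$

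This allows finite alphabets with arbitrary centered statistics, as well as linear Gaussian views. After a linear change of coordinates that discards the directions seen by no view, we may assume

$$\frac1r\sum_{j=1}^r\operatorname{Cov}_{\pi_j}(\xi_j)=I_m.$$

A type is *scalar* if $\xi_j$ takes values on a line through the origin. Every binary view is scalar. For scalar types, $m=1$ is complete overlap and $m=r$ is the opposite extreme.

The views arrive in $n$ cycles. Each cycle has $\ell$ views of type 1, then $\ell$ views of type 2, and so on, so that $V=nr\ell$. In all limits $n\to\infty$, while $\ell$ and $W$ may depend on $n$ arbitrarily. The types and the law of $Y$ are fixed.

### B. Incremental Encoders

A *$W$-state incremental encoder* draws $S_0$ independently of the data and then draws

$$S_i\sim p_i(\cdot\mid S_{i-1},X^{(i)}),\qquad i=1,\dots,V.$$

Each $S_i$ takes at most $W$ values, the kernels $p_i$ are arbitrary, and the output is $Z=S_V$. For $\gamma\in[0,1)$ put

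$$\mathcal L_{\rm inc}(V,W)=\inf\big\{\gamma I(X;Z)-I(Y;Z)\big\},$$

where the infimum is over these encoders. The joint-view optimum $\mathcal L_{\rm joint}(V)$ is the same infimum over all channels from $X$ to a finite alphabet.

Overwriting is essential here. The incremental form of [1] keeps every intermediate representation $Z^{(i)}$ and pays for all of them. Suppose $Y$ and the $\xi_j$ are bounded. Then the likelihood ratios in (1) are $1+O(V^{-1/2})$. Changing the law of one view from $p$ to $p'$ therefore changes the law of $Y$ by $O(1/V)\|p-p'\|_1^2$ in $\chi^2$-divergence. By Pinsker's inequality,

$$I(Y;Z^{(i)}|Z^{(<i)})\le O(1/V)\,I(X^{(i)};Z^{(i)}|Z^{(<i)}).$$

So that form has optimum $0$ for each $\gamma>0$ once $V$ is large.

### C. The Limiting Problem

Let $R_u=uY+B_u$ for $0\le u\le1$, where $B$ is a standard Brownian motion in $\mathbb R^m$ independent of $Y$.

A *$d$-sensor* privately draws a number $N$ of stages and an initial state, both from finite sets. At stage $t$ it uses $N$ and its state to choose an orthogonal projection $P_t$ of rank $d$. It observes

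$$P_t\big(R_{t/N}-R_{(t-1)/N}\big)$$

and then updates its state at random. The state set is finite but may be arbitrarily large. The final state is the output $Z$. Define

$$\mathcal L_d=\inf_{d\text{-sensors}}\big\{\gamma I(R;Z)-I(Y;Z)\big\},\qquad 0\le d\le m.$$

Then $0=\mathcal L_0\ge\mathcal L_1\ge\dots\ge\mathcal L_m$. These numbers depend only on $\gamma$ and the law of $Y$.

## III. Main Results

All statements refer to the model of Section II. Put

$$\tau_d=\sqrt\ell\,(V/\ell)^{d/2}.$$

**Theorem 1 (Staircase law).** *Fix $\gamma\in[0,1)$ and an integer $0\le d\le m$.*

*(a) If $W/\tau_{d+1}\to0$, then $\liminf\mathcal L_{\rm inc}(V,W)\ge\mathcal L_d$.*

*(b) Suppose that $\ell=1$ or that all types are scalar. If $W/\tau_d\to\infty$, then $\limsup\mathcal L_{\rm inc}(V,W)\le\mathcal L_d$.*

*(c) $\mathcal L_{\rm joint}(V)\to\mathcal L_m$, which is the single-view IB optimum for the observation $Y+\mathcal N(0,I_m)$.*

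In particular, if $\ell=1$ and $W=V^{\alpha+o(1)}$ with $2\alpha$ not an integer, then

$$\mathcal L_{\rm inc}(V,W)\longrightarrow\mathcal L_{\min\{m,\lfloor2\alpha\rfloor\}}.$$

*Proof sketch.* The full proof is in Appendices A–F. For (b), we implement a sensor with $d$ randomly rounded counters.

For (a), we attach to each state the vector of expected final payoffs under finitely many laws for the remaining views. This vector is close to a martingale and takes at most $W$ values at any time. Suppose it responded to the data in $d+1$ directions for a positive fraction of the time. Its maximal covariance with a uniform point of a ball would then diverge, although the vector is bounded. So its response has approximate rank $d$.

Projecting the likelihoods onto these $d$ directions shows that a $d$-sensor does at least as well for every linear payoff. A separation argument then handles the nonlinear IB objective. ∎

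**Theorem 2 (All steps occur).** *If $\operatorname{Cov}(Y)$ is nonsingular, there is $\gamma_0>0$ such that $\mathcal L_0>\mathcal L_1>\dots>\mathcal L_m$ for all $\gamma\in[0,\gamma_0)$.*

For a Gaussian target, the heights solve a separable convex program. The views themselves need not be Gaussian.

**Theorem 3 (Gaussian target).** *Let $Y\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_m>0$. For $\gamma\in[0,1)$,*

$$\mathcal L_d=\inf_{\substack{a\in[0,1)^m\\ \sum_j a_j\le d}}\ \frac12\sum_{j=1}^m\Big[\gamma\log\frac1{1-a_j}-(1-\gamma)\log(1+\lambda_ja_j)\Big].\tag{2}$$

*Consequently $\mathcal L_d=\mathcal L_m$ if and only if*

$$d\ge d^*:=\Big\lceil\sum_{j=1}^m\big(1-\gamma-\gamma/\lambda_j\big)_+\Big\rceil.\tag{3}$$

Suppose $d^*\ge1$, and that $\ell=1$ or the types are scalar. Then $W\gg\tau_{d^*}$ states match the joint-view optimum in the limit, while $W\ll\tau_{d^*}$ states leave a constant gap. For $d=m$, (2) is the Gaussian IB of [15].

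The same method replaces the value $4\alpha$ obtained from [10] by $\lfloor2\alpha\rfloor$ when $\ell=1$. Unlike [10], our statement is asymptotic and requires fixed dimension.

**Corollary 1.** *If $W/\tau_{d+1}\to0$, the Fisher information about $y$ at $y=0$ in the output of a $W$-state encoder has trace at most $d+o(1)$.*

## IV. Numerical Results

We evaluate (2) for $Y\sim\mathcal N(0,4I_3)$ and three types of binary views. A view of type $j$ takes values $\pm1$ with mean $\tanh(\sqrt{3/V}\,Y_j)$. The table lists $-\mathcal L_d$ in nats.

| $\gamma$ | $d=0$ | $d=1$ | $d=2$ | $d=3$ | $d^*$ |
|---|---|---|---|---|---|
| 0 | 0 | 1.271 | 1.949 | 2.414 | 3 |
| 0.2 | 0 | 0.895 | 1.230 | 1.248 | 3 |
| 0.4 | 0 | 0.519 | 0.573 | 0.573 | 2 |
| 0.6 | 0 | 0.157 | 0.157 | 0.157 | 1 |

With $\ell=1$ the thresholds are $V^{1/2}$, $V$ and $V^{3/2}$. With $\ell\asymp\sqrt V$ they are of order $V^{1/2}$, $V^{3/4}$ and $V$. At $\gamma=0.6$ the joint-view optimum uses all three coordinates, yet one direction at a time is enough to attain it. The noise introduced by skipping observations serves as the compression noise.

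## V. Conclusion

For many weak views, the performance of a bounded-state incremental encoder is governed by an integer, the number of directions it can track at once. We have not determined the behavior inside the windows $W\asymp\tau_d$, or the thresholds for long runs of non-scalar views. Explicit heights for finite label sets also remain open.

## Appendix A: Analysis of Incremental Encoders

### A. Preliminaries

Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation when $y=0$. Constants may depend on the model and on objects fixed before taking the limit. They never depend on $n$, $\ell$ or the encoder.

Let $D=r\ell$ be the length of a cycle, let $\xi^{(i)}$ be the statistic of view $i$, and put

$$\zeta_t=D^{-1/2}\sum_{i\text{ in cycle }t}\xi^{(i)}.$$

Under $\mathbb P_0$ the $\zeta_t$ are i.i.d. and centered, with covariance $I_m$. Their log-moment generating function $\psi$ has a Hessian bounded uniformly in $\ell$, so they are uniformly sub-Gaussian. Define

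$$\rho(\theta,\zeta)=\exp\{\langle\theta,\zeta\rangle/\sqrt n-\psi(\theta/\sqrt n)\}.$$

It has mean one. Uniformly for bounded $\theta$, Taylor expansion gives

$$\psi\Big(\frac\theta{\sqrt n}\Big)=\frac{|\theta|^2}{2n}+O(n^{-3/2}),\qquad\Big\|\rho-1-\frac{\langle\theta,\zeta\rangle}{\sqrt n}\Big\|_2\le\frac Cn,\qquad\mathbb E_0\rho^4\le e^{C/n}.\tag{4}$$

Let $R^V$ be the piecewise linear path with $R^V_{t/n}=n^{-1/2}\sum_{t'\le t}\zeta_{t'}$. Under $\mathbb P_0$ it converges weakly to Brownian motion, by the invariance principle for triangular arrays. For a step function $h:[0,1]\to\mathbb R^m$ put

$$L_V(h)=\prod_{t=1}^n\rho(h(t/n),\zeta_t),\qquad\mathcal E(h)=\exp\Big\{\int\langle h,dR\rangle-\frac12\int|h|^2\Big\}.$$

The functional $\mathcal E(h)$ is continuous in the path. By (4), $L_V(h)$ is bounded in $L^2$ and differs from $\mathcal E(h)$ evaluated at $R^V$ by $o(1)$ in probability.

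Suppose that $Z_V$ lies in a fixed finite set and $(R^V,Z_V)\Rightarrow(R,Z)$ under $\mathbb P_0$. Then, for bounded continuous $F$,

$$\mathbb E_0[F(R^V,Z_V)L_V(h)]\to\mathbb E_0[F(R,Z)\mathcal E(h)].\tag{5}$$

For $h\equiv y$ these weights are the likelihood ratios of the views and of $R$. So the weak convergence also holds given $Y=y$, with the same kernel from $R$ to $Z$.

For a finite alphabet $\mathcal Z$, regard kernels $q(z|R)$ as elements of $L^2(\mathbb P_0)^{\mathcal Z}$. Let $\mathcal Q_d$ be the closure of the set of $d$-sensor kernels. It is convex, because a sensor can make an initial private choice, and is therefore weakly closed. The objective is

$$\mathcal L(q)=(\gamma-1)H(Z)-\gamma H(Z|R)+H(Z|Y).$$

All conditional laws of $R$ given $Y$ are absolutely continuous with respect to $\mathbb P_0$. By bounded convergence, $\mathcal L$ is norm-continuous. Hence

$$\mathcal L(q)\ge\mathcal L_d\qquad\text{for all }q\in\mathcal Q_d.\tag{6}$$

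We also use three standard facts:

- The $\mathcal E(h)$ span a dense subspace of $L^2(\mathbb P_0)$ [17, Ch. V].
- Mutual information is lower semicontinuous under weak convergence [18].
- A smooth density with finite second moment and finite Fisher matrix $J$ has differential entropy at least $\frac12\log\det(2\pi eJ^{-1})$ (Stam's inequality [16]).

### B. Converse and Achievability Lemmas

For a process $g_i=g_i(S_i)$, define its *innovation* and *drift* by

$$\Delta_i=g_i-\mathbb E[g_i|S_{i-1}],\qquad b_i=\mathbb E[g_i|S_{i-1}]-g_{i-1}.$$

**Lemma 1.** *Let $S_0,\dots,S_T$ be finite-valued and let $g_i(S_i)\in\mathbb R^k$. For each $i$, take disjoint sets $A$ of values of $S_{i-1}$ and numbers $w_A\ge0$ such that*

$$\operatorname{diam}g_{i-1}(A)\le w_A/4,\qquad\mathbb E\big[|\langle u,\Delta_i\rangle|\ \big|\ S_{i-1}=s\big]\ge w_A$$

*for all $s\in A$ and all unit vectors $u$. Then*

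$$\sum_i\sum_A\mathbb P(S_{i-1}\in A)^{1+1/k}\,w_A\le16\Big(\mathbb E|g_T|+\sum_i\mathbb E|b_i|\Big).$$

Now run an encoder under $\mathbb P_0$. A *node* is a pair $(t,s)$, where $s$ is a possible state at the start of cycle $t$. Give it weight $\mathbb P_0(S_{(t-1)D}=s)/n$. The weights sum to one, and an overline denotes the average over nodes. For $g_i(S_i)\in\mathbb R^J$, define the $J\times m$ *response matrix*

$$H(t,s)=\sqrt n\ \mathbb E_0\big[g_{tD}\,\zeta_t^{\mathsf T}\ \big|\ S_{(t-1)D}=s\big].$$

Write $\sigma_k$ for the $k$-th largest singular value, or zero if there is none. Put $v_i=\mathbb E_0[|\Delta_i|^2\mid S_{i-1}]$.

**Lemma 2.** *Fix $J$ and $d<m$, and let $W/\tau_{d+1}\to0$. Suppose that*

$$\mathbb E_0|g_V|^2\le C,\qquad\sum_i\mathbb E_0v_i\le C,\qquad|b_i|\le C\sqrt{v_i/V}.\tag{7}$$

*Then $\overline{\sigma_{d+1}(H)}\to0$.*

**Lemma 3.** *Let $d<m$ and $W/\tau_{d+1}\to0$. Let $Z_V$ be outputs of $W$-state encoders, with values in a fixed finite set $\mathcal Z$. For any step functions $h_1,\dots,h_J$ and functions $c_j:\mathcal Z\to\mathbb R$,*

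$$\limsup\sum_j\mathbb E_0[c_j(Z_V)L_V(h_j)]\le\sup_{d\text{-sensors}}\sum_j\mathbb E_0[c_j(Z)\mathcal E(h_j)].$$

**Lemma 4.** *Assume the hypotheses of Theorem 1(b). Let $q$ be the kernel of a $d$-sensor whose transition probabilities are Lipschitz in the observations. There are $W$-state encoders with $\mathbb P(Z_V=z|X)-q(z|R^V)\to0$ in $\mathbb P_0$-probability.*

## Appendix B: Proof of Lemma 1

Let $U$ be uniform on the unit ball of $\mathbb R^k$, and let

$$\Phi_i=\sup\mathbb E\langle g_i(S_i),U\rangle,$$

where the supremum is over all couplings of $S_i$ and $U$. Then $0\le\Phi_i\le\mathbb E|g_i|$. Write $\mu_A=\mathbb P(S_{i-1}\in A)$. It suffices to prove

$$\Phi_i\ge\Phi_{i-1}-\mathbb E|b_i|+\frac1{16}\sum_A\mu_A^{1+1/k}w_A.\tag{8}$$

Start with any coupling of $S_{i-1}$ and $U$. For a set $A$ with $\mu_A>0$, let $U,U'$ be independent draws from the law of $U$ given $S_{i-1}\in A$. Put $e_A=\mathbb E|U-U'|$. This law is at most $1/\mu_A$ times the uniform law, so $\mathbb P(|U-U'|\le x)\le x^k/\mu_A$. Integrating gives

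$$e_A\ge\tfrac12\mu_A^{1/k}.$$

First make $S_{i-1}$ and $U$ conditionally independent on each event $\{S_{i-1}\in A\}$, keeping both conditional marginals. Let $(g,U)$ and $(g',U')$ be independent conditional copies of $(g_{i-1},U)$ under the original coupling. The change lowers $\mathbb E\langle g_{i-1},U\rangle$ by

$$\tfrac12\mu_A\,\mathbb E\langle g-g',U-U'\rangle\le\mu_Aw_Ae_A/8.$$

Next, condition on $S_{i-1}=s\in A$. Draw an independent copy $U'$ of $U$. Independently, draw two successors $S,S'$ of $s$, with innovations $\Delta,\Delta'$. Put

$$Q=\langle\Delta-\Delta',U-U'\rangle,$$

and select $S'$ if $Q<0$ and $S$ otherwise. Since $U-U'$ is symmetric, $\mathbb P(Q<0|S,S')$ is a symmetric function of $(S,S')$. The selected successor therefore has the correct conditional law.

Its innovation $\widetilde\Delta$ satisfies

$$\mathbb E\langle\widetilde\Delta,U\rangle=\mathbb E\big[\langle\Delta'-\Delta,U\rangle\mathbf 1_{Q<0}\big]=\tfrac12\mathbb E\big[-Q\,\mathbf 1_{Q<0}\big]=\tfrac14\mathbb E|Q|\ge\tfrac14w_Ae_A.$$

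The second equality follows by exchanging primed and unprimed variables. The inequality is Jensen's, applied to the centered variable $\Delta'$.

Outside the sets $A$, draw the successor conditionally independently of $U$. Its innovation then contributes zero. We have built a coupling of $S_i$ and $U$. Each $A$ gives a net gain of at least $\mu_Aw_Ae_A/8$, and the drift costs at most $\mathbb E|b_i|$. This proves (8). ∎

## Appendix C: Proof of Lemma 2

All expectations here are under $\mathbb P_0$. Let $k=d+1$. We may assume $J\ge k$. For a node put

$$M(t,s)^2=n\sum_{i\text{ in cycle }t}\mathbb E[v_i\mid S_{(t-1)D}=s].$$

By (7), $\overline{M^2}\le C$. Condition on the node. The innovations are martingale differences, and Cauchy–Schwarz gives $\sum_i\|b_i\|_2\le CM/n$ over the cycle. So for large $n$ and every $i$ in the cycle,

$$\|g_i-g_{(t-1)D}\|_2\le2M/\sqrt n,\qquad\|H\|\le2M.\tag{9}$$

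For a set $I$ of $k$ rows, let $H_I$ be the corresponding submatrix. The Cauchy–Binet formula and $\sigma_j(H_I)\le\sigma_j(H)$ give

$$\prod_{j\le k}\sigma_j(H)^2\le\sum_I\det(H_IH_I^{\mathsf T})\le\sum_I\sigma_k(H_I)^2\prod_{j<k}\sigma_j(H)^2.$$

Thus $\sigma_k(H)\le\sum_I\sigma_k(H_I)$. We may therefore restrict $g$ and $H$ to $k$ rows, leaving $M$ unchanged.

By (9) and $\overline{M^2}\le C$, it suffices to show that, for fixed $\varepsilon,M_0>0$, the set

$$\mathcal B=\{(t,s):\sigma_k(H)\ge\varepsilon,\ M\le M_0\}$$

has weight tending to zero. Constants below may depend on $\varepsilon$ and $M_0$.

**Step 1: a node of $\mathcal B$ needs many nearby states.** Condition on such a node, and number the steps of its cycle $1,\dots,D$. Call a pair $(i,s')$ *near* if

$$|g_{i-1}(s')-g_0|\le L/\sqrt n.$$

We claim that there are constants $L,\eta>0$ such that, for large $n$, at least $\eta D^{3/2}$ pairs are near.

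Fix a unit vector $u$. Let $G_i=\sqrt n\langle u,g_i-g_0\rangle$, with innovations $\delta_i$. Then $\sum\mathbb E\delta_i^2\le M_0^2$, and the $L^2$ norms of the drifts sum to $O(n^{-1/2})$. Put $x=D^{-1/2}\sum_i\mathbb E|\delta_i|$. Since $\mathbb E[\delta_i\xi^{(i')}]=0$ for $i\ne i'$,

$$\varepsilon\le|H^{\mathsf T}u|\le D^{-1/2}\sum_i\mathbb E\big[|\delta_i||\xi^{(i)}|\big]+O(n^{-1/2})\le C\sqrt{M_0x}+O(n^{-1/2}).$$

The last step uses Cauchy–Schwarz and $\sum_i\mathbb E[|\delta_i||\xi^{(i)}|^2]\le CM_0\sqrt D$. Hence $x\ge c_1$ for a constant $c_1>0$.

Give the pair $(i,s')$ the mass $\mathbb P(S_{i-1}=s')$, conditional on the node. Suppose fewer than $\eta D^{3/2}$ pairs are near. We split the pairs into three groups.

- The pairs that are not near have total mass at most $4M_0^2D/L^2$, by (9) and Chebyshev's inequality.
- The near pairs of mass at most $(\eta D)^{-1/2}$ have total mass at most $\sqrt\eta D$.
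- For the remaining pairs, apply Lemma 1 to $G_i$ with singleton sets. Its right side is at most $48M_0$. These pairs thus contribute at most $48M_0\sqrt{\eta D}$ to $\sum\mathbb E|\delta_i|$.

Using Cauchy–Schwarz for the first two groups,

$$x\le M_0\big(4M_0^2/L^2+\sqrt\eta\big)^{1/2}+48M_0\sqrt\eta.$$

For large $L$ and small $\eta$ this contradicts $x\ge c_1$, which proves the claim.

A cycle has at most $DW$ pairs. Among the values $g_{(t-1)D}(s)$ with $(t,s)\in\mathcal B$ and $t$ fixed, a $3L/\sqrt n$-separated subset therefore has at most $W/(\eta\sqrt D)$ elements. So these values are covered by at most that many balls of radius $3L/\sqrt n$.

**Step 2: the process sampled once per cycle.** Let $\Delta_t^*$ be the innovations of the process $(g_{tD})_t$. Its drifts have total expected norm at most $\sum_i\mathbb E|b_i|\le C$. Conditional on a node of $\mathcal B$, Cauchy–Schwarz and (9) give, for every unit $u$,

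$$\varepsilon\le\sqrt n\,\big|\mathbb E[\langle u,\Delta_t^*\rangle\zeta_t]\big|\le C\big(M_0\sqrt n\ \mathbb E|\langle u,\Delta_t^*\rangle|\big)^{1/2}.$$

Thus $\mathbb E|\langle u,\Delta_t^*\rangle|\ge w:=c_2/\sqrt n$ for a constant $c_2>0$.

By Step 1, the nodes of $\mathcal B$ in each cycle can be partitioned into at most $Q=CW/\sqrt D$ sets on which $g$ has diameter at most $w/4$. Let $p$ be the weight of $\mathcal B$. Hölder's inequality and Lemma 1 give

$$nQ^{-1/k}p^{1+1/k}\le\sum_t\sum_A\mu_A^{1+1/k}\le C/w\le C'\sqrt n.$$

Hence

$$p^{k+1}\le C''\frac W{\sqrt D\,n^{k/2}}=O(W/\tau_{d+1})\to0.\qquad∎$$

## Appendix D: Proof of Lemma 3

All expectations here are under $\mathbb P_0$. Write $h_{j,t}=h_j(t/n)$.

**Step 1: the payoff process.** The product $L_V(h_j)$ splits into independent mean-one factors $\rho_i^j$, one per view, each of variance $O(1/V)$. Put

$$g_i^j=\mathbb E\Big[c_j(Z_V)\prod_{i'>i}\rho_{i'}^j\ \Big|\ S_i\Big].$$

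This is an expectation of $c_j(Z_V)$ under a tilted law, so it is bounded. Also $g_{i-1}^j=\mathbb E[g_i^j\rho_i^j|S_{i-1}]$. Therefore

$$b_i^j=-\mathbb E[\Delta_i^j(\rho_i^j-1)|S_{i-1}],\qquad|b_i|\le C\sqrt{v_i/V}.$$

Summing the identities $\mathbb E|g_i|^2=\mathbb E|g_{i-1}+b_i|^2+\mathbb Ev_i$ gives

$$\sum_i\mathbb Ev_i\le C+C\Big(\sum_i\mathbb Ev_i\Big)^{1/2}.$$

So (7) holds.

At each node, let $P_t$ project onto $d$ leading right singular vectors of $H$. Put $\sigma=\|H(I-P_t)\|=\sigma_{d+1}(H)$. Lemma 2 and (9) give $\overline\sigma\to0$ and $\overline{\sigma^2}\le C$.

**Step 2: projecting the likelihoods.** Let

$$\Lambda_t^j=\prod_{t'\le t}\rho(P_{t'}h_{j,t'},\zeta_{t'}).$$

Each $P_t$ is determined before cycle $t$. By (4), $\Lambda_t^j$ has mean one and bounded fourth moment. The Markov property gives

$$\mathbb E[\Lambda_t^jg_{tD}^j]-\mathbb E[\Lambda_{t-1}^jg_{(t-1)D}^j]=\mathbb E\Big[\Lambda_{t-1}^j\,\mathbb E\big[g_{tD}^j\{\rho(P_th_{j,t},\zeta_t)-\rho(h_{j,t},\zeta_t)\}\ \big|\ S_{(t-1)D}\big]\Big].$$

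The expression in braces is $\langle(P_t-I)h_{j,t},\zeta_t\rangle/\sqrt n$ plus a centered remainder of $L^2$ norm $O(1/n)$. By (9), the inner expectation is at most $C\sigma/n+CM/n^{3/2}$ in absolute value.

Extend the overline to the average over $t$ and the whole past. Then

$$\overline{\Lambda\sigma}\le\overline\sigma^{\,1/2}\big(\overline{\Lambda^4}\ \overline{\sigma^2}\big)^{1/4}\to0,\qquad\overline{\Lambda M}\le C.$$

Summing over $t$ and $j$ yields

$$\sum_j\mathbb E[c_j(Z_V)L_V(h_j)]=\sum_j\mathbb E[c_j(Z_V)\Lambda_n^j]+o(1)\le\mathbb E\max_z\sum_jc_j(z)\Lambda_n^j+o(1).\tag{10}$$

**Step 3: Gaussian replacement.** We use Lindeberg's method with a smoothed value function, a technique familiar from controlled central limit theorems [14].

Consider $n$-stage sensors, and let hypothesis $j$ give $R$ the drift $h_{j,t}$ during stage $t$. Let $\mathcal V_t\subset\mathbb R^J$ be the set of vectors $(\mathbb E_j\,c_j(Z))_j$ obtained by rules that use only stages $t+1,\dots,n$. These sets are uniformly bounded. Put

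$$u_t(x)=\sup_{v\in\mathcal V_t}\sum_jv_je^{x_j}.$$

Then $u_n(x)=\max_z\sum_jc_j(z)e^{x_j}$. The discretized drifts converge to $h_j$ in $L^2[0,1]$, so their likelihood ratios converge to $\mathcal E(h_j)$ in $L^1$. Hence $u_0(0)$ is at most the supremum in the lemma plus $o(1)$.

For a projection $P$ of rank $d$ and $G\sim\mathcal N(0,I_m)$, put

$$\Gamma_j=\langle Ph_{j,t},G\rangle/\sqrt n-|Ph_{j,t}|^2/(2n).$$

This is the log-likelihood ratio of a stage-$t$ observation made through $P$. A sensor can make this observation and then choose the best continuation from a fine finite net of $\mathcal V_t$. Therefore

$$u_{t-1}(x)\ge\mathbb E\,u_t(x+\Gamma)\qquad\text{for all }x\text{ and }P.\tag{11}$$

Convolve each $u_t$ with the same smooth probability density supported in a ball of radius $\varepsilon\le1$. The resulting functions $\tilde u_t$ still satisfy (11). They differ from $u_t$ by at most $C\varepsilon\sum_je^{x_j}$, and their first three derivatives are bounded by $C_\varepsilon\sum_je^{x_j}$.

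By (4), the vectors $\Gamma$ and $(\log\rho(Ph_{j,t},\zeta_t))_j$ have the same first and second moments up to $O(n^{-3/2})$. Each of them, written $\Xi$, satisfies $\mathbb E[|\Xi|^3e^{|\Xi|}]=O(n^{-3/2})$. These bounds are uniform in $P$. Conditioning on the past and using Taylor's theorem and (11) gives

$$\mathbb E\,\tilde u_t(\log\Lambda_t)\le\mathbb E\,\tilde u_{t-1}(\log\Lambda_{t-1})+C_\varepsilon n^{-3/2}.$$

So the right side of (10) is at most $u_0(0)+C\varepsilon+C_\varepsilon n^{-1/2}+o(1)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix E: Proof of Lemma 4

Choose $L\to\infty$ and $\delta\to0$ so slowly that $(L/\delta)^{d+1}\tau_d=o(W)$. The encoder stores the sensor's number of stages $N$ and its state. It assigns cycles $\lfloor(t-1)n/N\rfloor+1,\dots,\lfloor tn/N\rfloor$ to stage $t$. Rounding below means unbiased random rounding of each coordinate to an adjacent grid point.

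**Within a run.** Let $\Xi$ be the sum of the statistics in a run of $\ell$ views of one type. We form an estimate $\widehat\Xi$, using only that run and fresh randomness, such that

$$\mathbb E_0\widehat\Xi=0,\qquad\mathbb E_0|\widehat\Xi-\Xi|^2=o(\ell).\tag{12}$$

If $\ell=1$, take $\widehat\Xi=\Xi$. This needs no storage.

Otherwise the type is scalar. Add its rounded statistics in a one-dimensional counter of spacing $\delta$ and range $\pm L\sqrt\ell$, and return zero if the counter overflows. Kolmogorov's inequality bounds the overflow probability by $C/L^2$. Since $\mathbb E_0|\Xi|^4\le C\ell^2$, the mean squared error is at most $\ell\delta^2+C\ell/L$. Subtracting the deterministic $\mathbb P_0$-mean of the returned value gives (12).

**Across runs.** At the end of each run, round $P_t\widehat\Xi$ and add it to a counter in the $d$-dimensional range of $P_t$. This counter has spacing $\delta\sqrt\ell$ and range $\pm L\sqrt V$ in each coordinate. At the end of the stage, divide it by $\sqrt V$, pass the result to the sensor's transition rule, and reset it. After an overflow, any value may be passed.

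The number of states is

$$O\Big(\frac{L\sqrt\ell}\delta\Big(\frac{L\sqrt{V/\ell}}\delta\Big)^d\Big)=o(W).$$

Fix a stage and a sensor state. Under $\mathbb P_0$, the errors of different runs are independent and centered, with total variance $o(V)$. The outer counter overflows with probability $O(L^{-2})$. So the value passed on differs from $P_t(R^V_{t/N}-R^V_{(t-1)/N})$ by $o(1)$ in probability. There are finitely many stages and sensor states, and the transitions are Lipschitz. The lemma follows. ∎

## Appendix F: Proof of Theorem 1 and Corollary 1

**Reduction to a fixed alphabet.** Fix $\varepsilon>0$. Let $\widehat Y$ be a finite quantization of $Y$, and let $Y'$ be a conditionally independent copy of $Y$ given $\widehat Y$. Convexity of divergence and the Hessian bound give

$$I(Y;Z|\widehat Y)\le I(Y;X|\widehat Y)\le\mathbb E\,D_{\rm KL}(P_{X|Y}\|P_{X|Y'})\le C\,\mathbb E|Y-Y'|^2.$$

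For a fine enough quantization this is at most $\varepsilon$, uniformly in $V$.

Now merge the symbols of $Z$ whose posteriors on $\widehat Y$ lie in the same cell of a fine partition of the simplex, as in [6]. By uniform continuity of entropy, $I(\widehat Y;Z)$ falls by at most $\varepsilon$. The term $I(X;Z)$ does not increase, and a $W$-state encoder remains one. So, at a cost of $2\varepsilon$, the lower bounds need only be proved for a fixed finite output alphabet.

**Part (a).** The case $d=m$ follows from (c), so let $d<m$. Take any sequence of encoders with a fixed output alphabet. Pass to a subsequence that attains the lower limit of the objective and along which $(R^V,Z_V)\Rightarrow(R,Z)$ under $\mathbb P_0$. Let $q$ be the kernel from $R$ to $Z$.

By (5), $\mathbb P(Z_V=z|Y=y)$ converges for every $y$, so $I(Y;Z_V)\to I(Y;Z)$. The weak convergence also holds after averaging over $Y$. Data processing and lower semicontinuity then give $\liminf I(X;Z_V)\ge I(R;Z)$. Hence

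$$\liminf\big\{\gamma I(X;Z_V)-I(Y;Z_V)\big\}\ge\mathcal L(q).\tag{13}$$

Suppose $q\notin\mathcal Q_d$. By Hilbert space separation, there is $F\in L^2(\mathbb P_0)^{\mathcal Z}$ with

$$\langle F,q\rangle>\sup_{q'\in\mathcal Q_d}\langle F,q'\rangle.$$

Kernels are uniformly bounded and the $\mathcal E(h)$ have dense span. We may therefore take $F_z=\sum_jc_j(z)\mathcal E(h_j)$. Together with (5), this contradicts Lemma 3. So $q\in\mathcal Q_d$, and (6) and (13) prove (a).

**Part (b).** The transition rules of a sensor can be approximated by Lipschitz rules in $L^1$ of the relevant Gaussian laws. The overall kernels then converge in $L^2(\mathbb P_0)$. So Lipschitz sensors approach $\mathcal L_d$.

Fix such a sensor and apply Lemma 4. The likelihood ratios are bounded in $L^2$, so its conclusion also holds given $Y=y$, for each $y$. The kernel $q$ is continuous in the path, and $R^V\Rightarrow R$. Thus $H(Z_V|X)$, $H(Z_V|Y)$ and $H(Z_V)$ converge to $H(Z|R)$, $H(Z|Y)$ and $H(Z)$. The objective converges to $\mathcal L(q)$.

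**Part (c).** The endpoint $R_1$ is sufficient for $Y$. Replacing any kernel $q$ by $\mathbb E_0[q|R_1]$ preserves $I(Y;Z)$ and does not increase $I(R;Z)$. The result is a one-stage $m$-sensor. Hence $\mathcal L_m$ is both the infimum over all kernels and the IB optimum for $R_1$.

Inequality (13) did not use the incremental structure, so $\liminf\mathcal L_{\rm joint}\ge\mathcal L_m$. Applying Lipschitz kernels to $R_1^V$ gives the reverse bound, as in (b). ∎

**Corollary 1.** The score of the output is $g_V=\mathbb E_0[R_1^V|Z]$. The trace in question is $x=\mathbb E_0|g_V|^2\le m$, so assume $d<m$.

The martingale $g_i=\mathbb E_0[g_V|S_i]$ satisfies (7). We have $x=\mathbb E_0\langle g_V,R_1^V\rangle=\overline{\operatorname{tr}H}$, and Bessel's inequality gives $\overline{\|H\|_F^2}\le x$. Also

$$\operatorname{tr}H\le\sqrt d\,\|H\|_F+m\,\sigma_{d+1}(H).$$

Lemma 2 now gives $x\le\sqrt{dx}+o(1)$, and hence $x\le d+o(1)$. ∎

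## Appendix G: Proof of Theorem 2

First let $\gamma=0$ and $d<m$. Take a $d$-sensor, and let $\mathcal H$ consist of $N$ and its whole sequence of states. At stage $t$, also observe the increment of $R$ along a unit vector $e_t\in\ker P_t$ determined by the state. Call this observation $O_t$.

The original sensor does not use these directions. Given $(Y,\mathcal H)$, the $O_t$ are therefore independent with laws $\mathcal N(\langle e_t,Y\rangle/N,1/N)$. So

$$\sum_te_tO_t\sim\mathcal N(FY,F),\qquad F=\frac1N\sum_te_te_t^{\mathsf T}.$$

Since $\operatorname{tr}F=1$, there is a unit eigenvector $e=e(\mathcal H)$ with eigenvalue at least $1/m$. Let $G$ be a standard normal variable independent of everything else. Data processing, followed by the fact that conditioning reduces differential entropy, gives

$$I(Y;O|\mathcal H)\ge I\big(Y;\langle e,Y\rangle+\sqrt m\,G\ \big|\ \mathcal H\big)\ge I\big(Y;\langle e,Y\rangle+\sqrt m\,G\ \big|\ \mathcal H,R\big).$$

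The posterior of $Y$ given $(\mathcal H,R)$ depends only on $R_1$. So the last quantity is at least

$$c=\int\min_{|e|=1}I\big(Y;\langle e,Y\rangle+\sqrt m\,G\ \big|\ R_1=x\big)\,\mathbb P(R_1\in dx).$$

Each posterior is equivalent to the prior, so no $\langle e,Y\rangle$ is constant under it. The mutual information is therefore positive, and it is lower semicontinuous in $e$. Hence $c>0$, and $c$ does not depend on the sensor.

A $(d+1)$-sensor can output $\mathcal H$ together with arbitrarily fine quantizations of the $O_t$. This gives $\mathcal L_{d+1}\le\mathcal L_d-c$ at $\gamma=0$. These values are finite because $I(Y;R_1)<\infty$.

Finally, $\mathcal L_d$ is an infimum of nondecreasing affine functions of $\gamma$, so it is right-continuous at $0$. The strict inequalities persist for small $\gamma$. ∎

## Appendix H: Proof of Theorem 3

Rotate so that $\Sigma$ is diagonal. We use

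$$\gamma I(R;Z)-I(Y;Z)=\gamma I(R;Z|Y)-(1-\gamma)I(Y;Z).$$

**Converse.** We follow the Fisher information argument used for Gaussian CEO problems [4], with an added trace constraint. For the output $Z$ of a $d$-sensor, differentiating the Gaussian likelihood gives

$$\phi(y,z):=\nabla_y\log\mathbb P(Z=z|Y=y)=\mathbb E[B_1|Y=y,Z=z].$$

Let $A=\mathbb E[\phi\phi^{\mathsf T}]$, with diagonal entries $a_j$.

Split each stage increment of $B$ into its $P_t$ part and its $I-P_t$ part. The unobserved parts have conditional mean zero given $(Y,Z)$. The observed parts are martingale differences with total second moment $d$. By Jensen's inequality, $\sum_ja_j\le d$.

The average covariance of $B_1$ given $(Y,Z)$ is $I-A$. The Gaussian maximum entropy bound gives

$$I(R;Z|Y)\ge I(B_1;Z|Y)\ge\frac12\sum_j\log\frac1{1-a_j}.$$

In particular $a_j<1$, since $Z$ is finite.

The posterior density of $Y$ has score $-\Sigma^{-1}y+\phi(y,z)$, and $\mathbb E[\phi|Y]=0$. Its average Fisher matrix is thus $\Sigma^{-1}+A$. Stam's inequality, concavity of $\log\det$ and Hadamard's inequality give

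$$I(Y;Z)\le\frac12\log\det(I+\Sigma A)\le\frac12\sum_j\log(1+\lambda_ja_j).$$

So $\mathcal L_d$ is at least the right side of (2).

**Achievability.** The case $d=0$ is trivial. Otherwise, by continuity, take $a_j\in(0,1)$ rational with common denominator $p$ and $\sum a_j\le d$.

List $a_1p$ copies of coordinate 1, then $a_2p$ copies of coordinate 2, and so on. Deal this list cyclically to $p$ stages. Each stage receives at most $d$ coordinates, all distinct. Repeat the schedule $M$ times, and let $T_j^M$ be the sum of the scheduled increments of coordinate $j$ of $R$.

The indicator of the times at which coordinate $j$ is scheduled converges weakly in $L^2[0,1]$ to the constant $a_j$. Comparing Gaussian covariances under $\mathbb P_0$ gives $(R,T^M)\Rightarrow(R,T)$, where

$$T_j=a_jR_{1,j}+\sqrt{a_j(1-a_j)}\,G_j$$

and the $G_j$ are independent standard normal variables.

Let $\varphi$ be a finite quantizer with rectangular cells. The kernel of $\varphi(T^M)$ lies in $\mathcal Q_d$, because a sensor can store its observations to any finite precision. These kernels converge weakly in $L^2$ to the kernel of $\varphi(T)$, which therefore also lies in $\mathcal Q_d$. Applying (6) and refining $\varphi$ gives

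$$\mathcal L_d\le\gamma I(R;T|Y)-(1-\gamma)I(Y;T).$$

Here $I(R;T|Y)=\frac12\sum_j\log\frac1{1-a_j}$ and $I(Y;T)=\frac12\sum_j\log(1+\lambda_ja_j)$. This proves (2).

Finally, extend the objective in (2) to $[0,1]^m$ by taking limits, allowing $+\infty$. It is lower semicontinuous, and strictly convex where finite. Its unique minimizer is $a_j=(1-\gamma-\gamma/\lambda_j)_+$. By compactness, the constraint $\sum a_j\le d$ costs nothing exactly when this point satisfies it. That is (3). ∎
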